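\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\x}{\bm x}
\renewcommand{\k}{\bm k}
\renewcommand{\u}{\bm u}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Learning bounded low-order polynomials in the Chebyshev basis from uniform nodes: sharp rates in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study polynomials on $[-1,1]^d$ that are bounded by one, have ANOVA order at most $s\ge2$, and have degree less than $N\ge3$ in each variable. Here $s$ and $N$ are fixed and $d$ is large. Exact values at $O(\log d)$ Chebyshev distributed nodes suffice to reach a small fixed mean squared error in the Chebyshev norm. We show that with i.i.d.\ uniform nodes the necessary and sufficient number has order $d^{s^2/(s+1)}$. For the Chebyshev sensitivity indices of functions whose variance exceeds a small constant, the order is $(d^{s-1}\log d)^{s/(s+1)}$. The lower bounds hold for every method. We also determine both orders under Gaussian noise, and we show that a model error of uniform size $\delta$ makes $\Omega(\exp(d\delta^{2/s}))$ uniform nodes necessary for approximation to a small fixed error.
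\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

A function of many variables can often be learned from scattered data if only a few variables interact at a time. The analysis of variance (ANOVA) decomposition makes this assumption precise, and its global sensitivity indices show which interactions matter. Both depend on a product measure. Fast algorithms favor the Chebyshev measure, but the distribution of scattered nodes is not ours to choose.

Potts and Schmischke \cite{PS} address this conflict by computing the \emph{Chebyshev} ANOVA decomposition from \emph{uniform} nodes. They shrink the nodes by a padding parameter $\vartheta$, solve a least-squares problem weighted with the Chebyshev density, and rank the terms by their computed sensitivity indices. The sampling condition in \cite[Section 4.1.2]{PS} contains the exponential factor $(2\vartheta-\vartheta^2)^{-d/2}$, and the correctness of the ranking is an assumption, see \cite[Section 4.2]{PS}. In this paper we determine how many uniform nodes the best possible method needs for these two tasks.

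We fix $s\ge2$ and $N\ge3$ and let $d$ be large. The unknown $f$ is bounded by one and lies in the space $V$ of polynomials with ANOVA order at most $s$ and degree less than $N$ in each variable. Thus $\dim V\asymp d^s$. We observe $f$ at $M$ i.i.d.\ nodes with Gaussian noise of variance $\eta^2\ge0$. Table~\ref{tab} lists the sample sizes.

\begin{table}[ht]\centering\small
\begin{tabular}{lll}\toprule
task & Chebyshev nodes & uniform nodes (this paper)\\\midrule
approximation & $O((1+\eta^2)\log d)$ & $\Theta\big(d^{s^2/(s+1)}+\eta^2d^s\big)$\\[1mm]
sensitivity indices & $O((1+\eta^2)\log d)$ & $\Theta\big((d^{s-1}\log d)^{s/(s+1)}+\eta^2d^{s-1}\log d\big)$\\\bottomrule
\end{tabular}
\caption{Number of nodes for a small fixed error, see Remark~\ref{rem:matched}, Corollary~\ref{cor:size} and Theorem~\ref{thm:gsi}. The second row assumes that the variance of $f$ exceeds a small constant.}\label{tab}
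\end{table}

For exact data and $s=2$, the entries in the last column are $d^{4/3}$ and $(d\log d)^{2/3}$. Hence the mismatch of the two measures raises the cost from logarithmic to polynomial, but far fewer nodes than unknowns still suffice. The lower bound in the second row holds even if a single variable carries $99\%$ of the variance and we only ask which one it is.

The first row follows from a formula for the optimal mean squared error in the Chebyshev norm. It also allows a model error of uniform size $\delta\le1$, for example from truncating the ANOVA decomposition. For $\sqrt d\le M\le\kappa\dim V$ with any fixed $\kappa<1$, the optimal error has the order
\begin{equation}\label{eq:Phi}
\Phi(\tau):=\min\Big\{1,\Big(\delta^2+\frac{\tau^2}{M}\Big)\Big(1+\frac d\Lambda\Big)^{s}\Big\},
\qquad \Lambda:=\log\Big(\e+\frac{M\delta^2}{\tau^2}\Big),
\end{equation}
with $\tau^2=\eta^2+\delta^2+M^{-1/s}$. If $M$ exceeds a large constant multiple of $\dim V$ and $\eta+\delta>0$, the same formula holds with $\tau^2=\eta^2+\delta^2$, up to an additive term that is exponentially small in $M$. In particular, exponentially many nodes are unnecessary for $\delta=0$ and unavoidable for fixed $\delta>0$. The proofs cover general pairs of product measures, including two different biases on the Boolean cube.

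To our knowledge, the best previous guarantee for this problem comes from unweighted least squares on all of $V$, which needs $d^s$ nodes up to a logarithm, see \cite{CDL}. Without a change of measure, Eskenazis and Ivanisvili \cite{EI} showed that bounded low-degree functions on the Boolean cube can be learned from $O(\log d)$ samples, and this is sharp \cite{EIS}. Error bounds for sensitivity indices computed from an approximation are given in \cite{Pa}. The transfer inequalities of \cite{KZZ} and the misspecification bounds of \cite{ACK} allow a change of measure. They depend on density ratios, which are exponential in $d$ or infinite here. The contribution $\eta^2d^s/M$ to \eqref{eq:Phi} is the usual variance of linear regression under covariate shift, cf.\ \cite{PWX}. A related difficulty is known for dense linear functionals in sparse regression \cite{CG}. What is new here is the term $M^{-1/s}$, which gives the fractional exponents for exact data, and the sharp dependence on $\delta$.

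Several of our tools are borrowed. Bounded low-order polynomials are close to functions of few variables \cite{DFKO}, and we derive this from the $L_1$-influence argument of \cite{BB,FHKL}. Our method is an instance of Monte Carlo integration with separation of the main part, see \cite{No}. For the lower bounds we add a random polynomial of Kahane--Salem--Zygmund type \cite{Ka} to a function that is small at uniform nodes and large at Chebyshev nodes. The random polynomial acts like noise, an effect familiar from high-dimensional kernel regression \cite{GMMM}. We quantify it by a distance argument similar to the one for random tensors in \cite{Ve}.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:anova} collects properties of bounded polynomials. We construct the method in Section~\ref{sec:up} and prove the matching lower bounds in Section~\ref{sec:low}. Section~\ref{sec:size} derives the sample sizes.

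\section{Prerequisites, Notation and the Sampling Model}\label{sec:pre}

Fix integers $s\ge2$, $N\ge2$ and probability measures $\tilde\mu,\tilde\omega$ on $[-1,1]$, each with at least $N$ points in its support. The nodes follow $\mu=\tilde\mu^{\otimes d}$, while errors and ANOVA terms refer to $\omega=\tilde\omega^{\otimes d}$. We assume that
\begin{equation}\label{eq:mis}
\int x^k\d\tilde\mu\ne\int x^k\d\tilde\omega\qquad\text{for some }k<N.
\end{equation}
In the setting of \cite{PS}, $\tilde\omega$ is the Chebyshev measure and $\tilde\mu$ is uniform on $[-1+\vartheta,1-\vartheta]$. The second moments are $1/2$ and $(1-\vartheta)^2/3$. So \eqref{eq:mis} holds for all $N\ge3$ and all $\vartheta\in[0,1)$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $s,N,\tilde\mu,\tilde\omega$ and on parameters that we declare fixed. Throughout, $d$ is larger than such a constant. Terms $o(1)$ refer to $d\to\infty$ and are uniform in the sample size and the noise levels.

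Let $\D=\{1,\dots,d\}$ and
\[
\I=\{\k\in\{0,\dots,N-1\}^d:|\supp\k|\le s\},\qquad V=\operatorname{span}\{\x^{\k}:\k\in\I\}.
\]
Our function class is $\B=\{f\in V:\|f\|_\infty\le1\}$, with the supremum taken over $[-1,1]^d$. For $J\subseteq\D$, the subspace $V_J\subseteq V$ consists of the functions of the variables in $J$. If $|J|=m$, its dimension is
\begin{equation}\label{eq:p}
p(m)=\sum_{j=0}^s\binom mj(N-1)^j\sim\frac{(N-1)^s}{s!}\,m^s\qquad(m\to\infty).
\end{equation}

We write $\|\cdot\|_{q,\mu}$ for the norm of $L_q(\mu)$ and omit $q$ if $q=2$. Let $\psi_k$ and $\varphi_k$, $0\le k<N$, be the orthonormal polynomials of $\tilde\mu$ and $\tilde\omega$, with $\psi_0=\varphi_0=1$. Their tensor products $\psi_{\k}$ and $\varphi_{\k}$, $\k\in\I$, form two bases of $V$. The corresponding coefficients are
\[
\mathrm a_{\k}(f)=\int f\psi_{\k}\d\mu,\qquad \mathrm c_{\k}(f)=\int f\varphi_{\k}\d\omega .
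\]
For $f\in V$, the \textbf{ANOVA terms}, the \textbf{variance} and the \textbf{global sensitivity indices} are
\[
f_{\u}=\sum_{\supp\k=\u}\mathrm c_{\k}(f)\varphi_{\k},\qquad
\sigma^2(f)=\sum_{\u\ne\emptyset}\|f_{\u}\|_\omega^2,\qquad
\varrho(\u,f)=\frac{\|f_{\u}\|_\omega^2}{\sigma^2(f)}\quad(\u\ne\emptyset).
\]

The data consist of i.i.d.\ nodes $X_1,\dots,X_M\sim\mu$ and values
\[
y_i=f(X_i)+z(X_i)+\eta\xi_i .
\]
Here $f\in\B$, the model error $z$ is measurable with $\|z\|_\infty\le\delta\le1$, and the $\xi_i$ are independent standard Gaussians, independent of the nodes. A \textbf{method} is any measurable, possibly randomized rule that produces a function $\hat f$ from the data. It may use $\mu,\omega,\eta,\delta$. We study the optimal errors
\[
R=\inf_{\hat f}\sup_{f,z}\E\|\hat f-f\|_\omega^2,\qquad
R_j=\inf_{\hat f}\sup_{f}\E\max_{|\u|=j}\|\hat f_{\u}-f_{\u}\|_\omega^2\quad(1\le j\le s).
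\]
In statements about $R_j$ we always take $\delta=0$. By orthogonal projection we may assume $\hat f\in V$. The rates will be $\Phi$ from \eqref{eq:Phi} and
\[
\Phi_j(\tau):=\min\Big\{1,\frac{\tau^2d^{s-j}\log d}{M}\Big\},
\]
evaluated at one of the two levels
\[
\tau_0=(\eta^2+\delta^2)^{1/2},\qquad \tau_1=(\eta^2+\delta^2+M^{-1/s})^{1/2}.
\]

The difference between the two measures is encoded in the polynomial
\begin{equation}\label{eq:beta}
\beta=\sum_{k=1}^{N-1}b_k\psi_k,\qquad b_k=\int\psi_k\d\tilde\omega .
\end{equation}
It satisfies $\int\beta\d\tilde\mu=0$, and $\int\beta\d\tilde\omega=\sum_kb_k^2>0$ by \eqref{eq:mis}.

We use the following known inequalities. For a random variable we write $\|Y\|_q=(\E|Y|^q)^{1/q}$, where $q\ge2$.
\begin{itemize}
\item[(I1)] Martingale differences satisfy $\|\sum_iY_i\|_q\le q(\sum_i\|Y_i\|_q^2)^{1/2}$. This follows from the square function inequality \cite{Bu} and Minkowski's inequality.
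\item[(I2)] I.i.d.\ centered variables satisfy $\|\sum_{i=1}^nY_i\|_q\le C(\sqrt{qn}\,\|Y_1\|_2+qn^{1/q}\|Y_1\|_q)$, see \cite[Theorem 4.1]{Pi}.
\item[(I3)] Let $Q$ be a function of independent variables, and let $Q_i$ be its supremum over the $i$th variable. If $\sum_i(Q_i-Q)^2\le v$ everywhere, then $\P(Q<\E Q-t)\le\e^{-t^2/(2v)}$ for $t>0$, see \cite[Theorem 6.7]{BLM}.
\item[(I4)] A polynomial $g$ of total degree $D$ on $[-1,1]^m$ satisfies $|g(\x)-g(\x')|\le D^2\|g\|_\infty\|\x-\x'\|_\infty$, see \cite{Sa}.
\item[(I5)] Let $\ell$ be uniform on $\{1,\dots,L\}$, let an observation have law $P_\ell$, and let $P_0$ be any law. By Fano's inequality, every rule identifies $\ell$ with probability at most $(\max_\ell\KL(P_\ell\|P_0)+\log2)/\log L$, cf.\ \cite[Chapter 2]{Ts}.
\end{itemize}

\section{Bounded Polynomials of Low ANOVA Order}\label{sec:anova}

The first two lemmas adapt known facts from the Boolean cube. We state them for $\mu$ and $\mathrm a_{\k}$. They hold with the same proofs for $\omega$ and $\mathrm c_{\k}$.

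\begin{lemma}\label{lem:mom}
For $g\in V$ and $q\ge2$ we have
\[
\|g\|_{q,\mu}\le Cq^s\|g\|_\mu,\qquad \mu\big(|g|\ge\tfrac12\|g\|_\mu\big)\ge c,\qquad \|g\|_\mu\le C\|g\|_{1,\mu}.
\]
\end{lemma}
\begin{proof}
Sorting the basis functions by their last active variable gives
\[
g=\mathrm a_{\bm0}(g)+\sum_{i=1}^d\sum_{k=1}^{N-1}\psi_k(x_i)\,g_{i,k}(x_1,\dots,x_{i-1}).
\]
The $g_{i,k}$ have order at most $s-1$ and satisfy $\sum_{i,k}\|g_{i,k}\|_\mu^2\le\|g\|_\mu^2$. The inner sums are martingale differences and the $\psi_k$ are bounded. So (I1) and induction on the order prove the first claim. The Paley--Zygmund inequality for $g^2$ gives the second claim, which implies the third.
\end{proof}

\begin{lemma}\label{lem:junta}
For $f\in\B$ and $m\in\mathbb N$ there are $J\subseteq\D$ with $|J|\le m$ and $f^*\in\B\cap V_J$ such that $\|f-f^*\|_\mu^2\le C/m$. Moreover,
\begin{equation}\label{eq:sparse}
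\sum_{\k\in\I}\min\{\mathrm a_{\k}(f)^2,v\}\le Cv^{1/(s+1)}\qquad\text{for all }v>0.
\end{equation}
\end{lemma}
\begin{proof}
Let $E_i$ integrate out $x_i$ with respect to $\tilde\mu$, and let $D_i=\mathrm{Id}-E_i$. For $A\subseteq\D$ and a point $\x$, consider
\[
P(t)=\Big(\prod_{i\in A}\big((1-t)E_i+t\,\mathrm{Id}\big)f\Big)(\x)=\sum_{\k\in\I}t^{|A\cap\supp\k|}\mathrm a_{\k}(f)\psi_{\k}(\x).
\]
This polynomial has degree at most $s$ and is bounded by one on $[0,1]$. Markov's inequality for polynomials yields $|\sum_{i\in A}D_if(\x)|=|P'(1)|\le2s^2$. Choosing $A$ according to the signs gives $\sum_i|D_if(\x)|\le4s^2$. We integrate and apply Lemma~\ref{lem:mom} to obtain $\sum_i\|D_if\|_\mu\le C$.

Let $J$ index the $\min\{m,d\}$ largest of these norms. All others are at most $C/m$. Hence $f^*=\prod_{i\notin J}E_if$ satisfies
\[
\|f-f^*\|_\mu^2\le\sum_{i\notin J}\|D_if\|_\mu^2\le C/m.
\]
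The left side of \eqref{eq:sparse} is therefore at most $p(m)v+C/m$. For $v\le1$ take $m=\lceil v^{-1/(s+1)}\rceil$, and for $v>1$ use $\|f\|_\mu\le1$.
\end{proof}

We combine \eqref{eq:sparse} with hard thresholding. Put $\mathrm H_v(a)=a$ if $a^2>4v$ and $\mathrm H_v(a)=0$ otherwise. Checking the two cases shows that
\begin{equation}\label{eq:thr}
(\hat a-a)^2\le v\quad\Longrightarrow\quad(\mathrm H_v(\hat a)-a)^2\le9\min\{a^2,v\}.
\end{equation}

\begin{remark}\label{rem:matched}
Suppose for comparison that the nodes follow $\omega$ and $\delta=0$. The averages $M^{-1}\sum_iy_i\varphi_{\k}(X_i)$ are subgaussian estimates of $\mathrm c_{\k}(f)$. With probability $1-o(1)$, all their squared errors are at most $v=C(1+\eta^2)\log d/M$. By \eqref{eq:sparse} and \eqref{eq:thr}, thresholding then has squared error at most $Cv^{1/(s+1)}$. This is the argument of \cite{EI}. Together with \eqref{eq:gsi} below, it gives the middle column of Table~\ref{tab}.
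\end{remark}

With nodes from $\mu$, coefficients of low order are the hardest to estimate.

\begin{lemma}\label{lem:coef}
If $\k\in\I$ and $|\supp\k|=j$, then $|\mathrm c_{\k}(g)|\le Cd^{(s-j)/2}\|g\|_\mu$ for all $g\in V$.
\end{lemma}
\begin{proof}
For $\bm\ell\in\I$ we have $\mathrm c_{\k}(\psi_{\bm\ell})=\prod_i\int\psi_{\ell_i}\varphi_{k_i}\d\tilde\omega$. This vanishes unless $\supp\k\subseteq\supp\bm\ell$, which leaves at most $Cd^{s-j}$ indices $\bm\ell$. For each of them at most $s$ factors differ from one. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Approximation Method}\label{sec:up}

We use one half of the data to approximate $f$ in $L_2(\mu)$. The other half estimates the remainder by a weighted Monte Carlo rule.

\subsection{Preconditioning}

The weights of \cite{PS} aim to move $\mu$ all the way to $\omega$. We move only a short distance and extrapolate. With $\beta$ from \eqref{eq:beta} and $t_0=\min\{1,1/(2\|\beta\|_\infty)\}$, define
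\[
w_t(\x)=\frac1{s+1}\sum_{l=0}^s\prod_{i=1}^d\Big(1+\frac{lt}s\beta(x_i)\Big),\qquad 0<t\le t_0 .
\]
This is a probability density with respect to $\mu$, and $w_t\ge1/(s+1)$.

\begin{lemma}\label{lem:w}
There is a constant $C_1$ with $\|w_t\|_{6,\mu}^2\le\exp(C_1t^2d)$. Furthermore, $\|g\|_\omega\le Ct^{-s}\|g\|_{w_t\mu}$ for all $g\in V$.
\end{lemma}
\begin{proof}
Since $\int\beta\d\tilde\mu=0$, we have $\int(1+\lambda\beta)^6\d\tilde\mu\le1+C\lambda^2$ for $0\le\lambda\le t_0$. This gives the first claim.

Put $\psi_0^\lambda=1$ and $\psi_k^\lambda=\psi_k-\lambda b_k$ for $k\ge1$. Let $\bm a(\lambda)$ be the coefficient vector of $g$ in the tensor basis $\psi_{\k}^\lambda$, $\k\in\I$. Substituting $\psi_k=\psi_k^\lambda+\lambda b_k$ shows that $\bm a$ is a polynomial of degree at most $s$ in $\lambda$.

For $0\le\lambda\le t_0$, the probability measure $\tilde\mu_\lambda=(1+\lambda\beta)\tilde\mu$ dominates $\tilde\mu/2$. Under it, $\psi_1^\lambda,\dots,\psi_{N-1}^\lambda$ have mean zero, and their Gram matrix is at least half the identity. Tensor products with different supports are thus orthogonal under $\mu_\lambda=\tilde\mu_\lambda^{\otimes d}$, and
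\[
\|g\|_{\mu_\lambda}^2\ge2^{-s}|\bm a(\lambda)|^2 .
\]
The functions $\psi_k^1$, $k\ge1$, are bounded and have mean zero under $\tilde\omega$. The same orthogonality gives $\|g\|_\omega\le C|\bm a(1)|$. Finally, Lagrange interpolation at the points $lt/s$ yields $|\bm a(1)|\le(s/t)^s\sum_{l=0}^s|\bm a(lt/s)|$. As $w_t\mu$ is the average of the measures $\mu_{lt/s}$, the claim follows.
\end{proof}

\subsection{Initial Approximation}

We need a deviation bound for averages of residuals.

\begin{lemma}\label{lem:dev}
Let $g,r\in V$ be deterministic and $Z_i=(y_i-g(X_i))r(X_i)$. If $q\ge4$ and $n\ge q^{8s+2}$, then
\[
\Big\|\frac1n\sum_{i=1}^n(Z_i-\E Z_i)\Big\|_q^2\le\frac{Cq}n\big(\|f-g\|_\mu^2+\tau_0^2\big)\|r\|_\mu^2 .
\]
\end{lemma}
\begin{proof}
Put $B=(\|f-g\|_\mu+\tau_0)\|r\|_\mu$. H\"older's inequality and Lemma~\ref{lem:mom} give $\|Z_1\|_2\le CB$ and $\|Z_1\|_q\le Cq^{2s}B$. Now apply (I2) and note that $q^{2s+1}n^{1/4}\le\sqrt{qn}$.
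\end{proof}

\begin{lemma}\label{lem:pilot}
From $n\ge\sqrt d/3$ samples one can construct $g\in V$ with
\[
\E\|f-g\|_\mu^2\le C(\tau_0^2+n^{-1/s}).
\]
If $n\ge C|\I|$, the term $n^{-1/s}$ can be replaced by $\e^{-cn}$.
\end{lemma}
\begin{proof}
Let $m=\min\{d,\lfloor\gamma_1n^{1/s}\rfloor\}$ with a small constant $\gamma_1$. Write $\|\cdot\|_{(n)}$ for the root mean square over the nodes. Let $g$ minimize $\|y-g\|_{(n)}$ over the compact set $\bigcup_{|J|\le m}(\B\cap V_J)$.

We use the small-ball argument of \cite{KM}. Fix $J$ with $|J|\le2m$ and consider the sets $\{|h|\ge1/2\}$, where $h\in V_J$ and $\|h\|_\mu=1$. By Lemma~\ref{lem:mom} their measures are at least a constant $\gamma_2>0$. They form a class of VC dimension at most $Cp(2m)\le C\gamma_1^sn$. If $\gamma_1$ is small, the Vapnik--Chervonenkis inequality shows that each of them contains at least $\gamma_2n/2$ nodes, except with probability at most $\e^{-cn}$.

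There are at most $(d+1)^{2m}=\e^{o(n)}$ sets $J$, because $m\le\sqrt n$ and $d\le9n^2$. Hence, with probability at least $1-\e^{-cn}$, every $h\in V$ that depends on at most $2m$ variables satisfies $\|h\|_{(n)}^2\ge\gamma_2\|h\|_\mu^2/8$. On this event the function $f^*$ from Lemma~\ref{lem:junta} satisfies
\[
\|g-f^*\|_\mu^2\le C\|g-f^*\|_{(n)}^2\le4C\|y-f^*\|_{(n)}^2 .
\]
Outside it we use $\|f-g\|_\mu\le2$. Taking expectations gives
\[
\E\|f-g\|_\mu^2\le C\big(\tau_0^2+\|f-f^*\|_\mu^2+\e^{-cn}\big).
\]
If $m<d$, then $\|f-f^*\|_\mu^2\le Cn^{-1/s}$. If $m=d$, which holds for $n\ge C|\I|$, then $f^*=f$.
\end{proof}

This construction searches over sets of variables. Iterated thresholding avoids the search at the price of a logarithm.

\begin{lemma}\label{lem:fast}
From $n\ge\sqrt d/3$ samples one can compute, in $O(n|\I|)$ arithmetic operations, a function $g\in V$ with $\E\|f-g\|_\mu^2\le C(\tau_0^2+(\log n/n)^{1/s})$.
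\end{lemma}
\begin{proof}
Let $T=\lceil\frac14\log_2n\rceil$ and take disjoint batches of sizes $n_l=\lfloor2^{l-T-1}n\rfloor\ge n^{3/4}/4$ for $l=1,\dots,T$. Start with $g_0=0$ and $\varepsilon_0=1+\tau_0^2$. In step $l$, sum over the $l$th batch to compute
\[
\hat a_{\k}=\mathrm a_{\k}(g_{l-1})+\frac1{n_l}\sum_i\big(y_i-g_{l-1}(X_i)\big)\psi_{\k}(X_i),\qquad
g_l=\sum_{\k\in\I}\mathrm H_{v_l}(\hat a_{\k})\psi_{\k},
\]
where $v_l=C\varepsilon_{l-1}\log n/n_l$ and the numbers $\varepsilon_l$ are defined below.

Condition on the earlier batches and suppose that $\|f-g_{l-1}\|_\mu^2+\tau_0^2\le\varepsilon_{l-1}$. The mean of $\hat a_{\k}$ is $\mathrm a_{\k}(f+z)$. We apply Lemma~\ref{lem:dev} with $q=\log(n|\I|)\le C\log n$ and a union bound. With probability at least $1-1/n$, all squared deviations from the means are at most $v_l$. Bessel's inequality gives $\sum_{\k}\mathrm a_{\k}(z)^2\le\delta^2$. By \eqref{eq:sparse}, \eqref{eq:thr} and Young's inequality,
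\[
\|f-g_l\|_\mu^2+\tau_0^2\le C\tau_0^2+Cv_l^{1/(s+1)}
\le\frac{\varepsilon_{l-1}}4+C\tau_0^2+C\Big(\frac{\log n}{n_l}\Big)^{1/s}=:\varepsilon_l .
\]
We sum the geometric series and use $4^{-T}\le n^{-1/2}$ to get $\varepsilon_T\le C(\tau_0^2+(\log n/n)^{1/s})$. Let $g$ be the projection of $g_T$ onto the unit ball of $L_2(\mu)$. This does not increase the error, and the exceptional events contribute at most $4T/n\le Cn^{-1/s}$.
\end{proof}

\subsection{Correction Step}

For a weight $w$, let $K_w$ be the reproducing kernel of $V$ in $L_2(w\mu)$. Algorithm~\ref{alg} states the complete method.

\begin{algorithm}[ht]
\textbf{Input:} data $(X_i,y_i)_{i=1}^M$, the levels $\eta,\delta$, and a parameter $\tau>0$
\begin{algorithmic}[1]
\STATE Put $n=\lfloor M/2\rfloor$ and compute $g$ from the first $n$ samples by Lemma~\ref{lem:pilot}.
\STATE If $\delta=0$, put $w=1$. Otherwise put $w=w_t$ with $t=\min\{t_0,\sqrt{\Lambda/(2C_1d)}\}$ and $\Lambda$ from \eqref{eq:Phi}.
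\STATE Put $\displaystyle\hat f=g+\frac1n\sum_{i=n+1}^{2n}w(X_i)\big(y_i-g(X_i)\big)K_w(X_i,\cdot)$.
\end{algorithmic}
\textbf{Output:} the coefficients $\mathrm c_{\k}(\hat f)$, $\k\in\I$
\caption{ANOVA approximation with respect to $\omega$ from nodes with law $\mu$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:up}
For $M\ge\sqrt d$ we have $R\le C\Phi(\tau_1)$ and $R_j\le C\Phi_j(\tau_1)$. If $M\ge C|\I|$ and $\tau_0>0$, then $R\le C\Phi(\tau_0)+C\e^{-cM}$ and $R_j\le C\Phi_j(\tau_0)+C\e^{-cM}$.
\end{theorem}
\begin{proof}
The output $0$ shows that $R,R_j\le1$. For the other bounds we run Algorithm~\ref{alg} with $\tau=\tau_1$ or $\tau=\tau_0$, respectively. Put $B^2=\E\|f-g\|_\mu^2+\tau_0^2$.

The function $r_{\k}(\x)=\mathrm c_{\k}(K_w(\x,\cdot))$ lies in $V$ and represents $\mathrm c_{\k}$ on $V$ in the inner product of $L_2(w\mu)$. Therefore $\|r_{\k}\|_\mu^2\le(s+1)\|r_{\k}\|_{w\mu}^2=(s+1)\mathrm c_{\k}(r_{\k})$, and Lemma~\ref{lem:coef} gives
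\begin{equation}\label{eq:rk}
\|r_{\k}\|_\mu^2\le Cd^{s-|\supp\k|},\qquad\sum_{\k\in\I}\|r_{\k}\|_\mu^2\le Cd^s .
\end{equation}

Given $g$, the mean of $\hat f$ is $f+\Pi_wz$, where $\Pi_w$ is the orthogonal projection of $L_2(w\mu)$ onto $V$. Since $\|\Pi_wz\|_{w\mu}\le\delta$, Lemma~\ref{lem:w} bounds the squared bias in $L_2(\omega)$ by $C\delta^2(1+d/\Lambda)^s$. The conditional variance of $\mathrm c_{\k}(\hat f)$ is at most
\[
\frac1n\E\big[w(X)^2(y-g(X))^2r_{\k}(X)^2\,\big|\,g\big]
\le\frac Cn\,\e^{\Lambda/2}\big(\|f-g\|_\mu^2+\tau_0^2\big)\|r_{\k}\|_\mu^2 .
\]
Here $(X,y)$ is a fresh sample, and we used H\"older's inequality with three $L_6$ norms and Lemmas~\ref{lem:mom} and~\ref{lem:w}. Summing over $\k$ yields
\[
\E\|\hat f-f\|_\omega^2\le C\delta^2(1+d/\Lambda)^s+C\e^{\Lambda/2}B^2d^s/M .
\]
By the definition of $\Lambda$,
\[
\e^{\Lambda/2}\frac{\tau^2}M=\e^{-\Lambda/2}\Big(\frac{\e\tau^2}M+\delta^2\Big)\le C\Lambda^{-s}\Big(\delta^2+\frac{\tau^2}M\Big).
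\]
Lemma~\ref{lem:pilot} gives $B^2\le C\tau_1^2$, which proves the first bound on $R$. For $M\ge C|\I|$ it gives $B^2\le C(\tau_0^2+\e^{-cM})$. This proves the second bound, since $\e^\Lambda\le\e+M$ and $d^s\le CM$.

If $\delta=0$, then $w=1$ and the coefficients of $\hat f$ are unbiased. We apply Lemma~\ref{lem:dev} conditionally on $g$ with $r=r_{\k}$ and $q=\log d$. Bounding the maximum by the $\ell_q$ norm and using \eqref{eq:rk} and $|\I|^{2/q}\le C$, we obtain
\begin{equation}\label{eq:max}
\E\max_{|\supp\k|=j}|\mathrm c_{\k}(\hat f-f)|^2\le\frac{CB^2d^{s-j}\log d}M .
\end{equation}
Each ANOVA term has at most $(N-1)^s$ coefficients, so the bounds on $R_j$ follow.
\end{proof}

\begin{remark}\label{rem:cost}
Let $\delta=0$ and use Lemma~\ref{lem:fast} in step~1. The same proof gives the first two bounds of Theorem~\ref{thm:up} with $(\log M/M)^{1/s}$ in place of $M^{-1/s}$. We have $K_1(\x,\x')=\sum_{\k}\psi_{\k}(\x)\psi_{\k}(\x')$, and each $\psi_{\k}$ is a combination of at most $N^s$ functions $\varphi_{\bm\ell}$. The whole method thus takes $O(M|\I|)$ operations. For fixed $s$ and $N$, this is the order of one least-squares iteration in \cite{PS}.
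\end{remark}

\section{Lower Bounds}\label{sec:low}

Fix $\kappa\in(0,1)$ and choose $\gamma\in(0,1/s)$ with $(1-s\gamma)^s>\sqrt\kappa$. Put $L=\lfloor\gamma d\rfloor$ and split the last $sL$ coordinates into blocks $A_1,\dots,A_s$ of size $L$. We call these coordinates the \textbf{block variables}. They will carry the signal, and the remaining variables will hide it.

\subsection{A Bounded Polynomial that Acts as Noise}

\begin{lemma}\label{lem:mask}
Let $\sqrt d\le M\le\kappa|\I|$. There is a centered Gaussian random polynomial $G\in V$, independent of the nodes and the noise and involving no block variable, with the following properties.
\begin{itemize}
\item[(a)] We have $\mathrm c_{\bm0}(G)=0$, $\E\|G\|_\omega^2=o(1)$ and $\P(\|G\|_\infty>1/2)=o(1)$.
\item[(b)] Let $\Sigma_0$ be the covariance matrix of $(G(X_i))_{i=1}^M$ given the nodes. The event $\mathcal E$ that $\Sigma_0$ is invertible with $\tr\Sigma_0^{-1}\le CM^{1+1/s}$ has probability $1-o(1)$.
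\end{itemize}
\end{lemma}
\begin{proof}
Let $m$ be minimal with $p:=p(m)\ge M/\sqrt\kappa$. By \eqref{eq:p} we have $m\asymp M^{1/s}$, so $m\to\infty$. The choice of $\gamma$ gives $p(d-sL)\ge\sqrt\kappa\,|\I|\ge M/\sqrt\kappa$, and hence $m\le d-sL$.

Let $\Psi(\x)\in\mathbb R^p$ have the entries $\psi_{\k}(\x)$ with $\k\in\I$ and $\supp\k\subseteq\{1,\dots,m\}$. All entries are bounded by $C$. Put $\bar\Psi=\int\Psi\d\omega$, and let $\Pi$ be the orthogonal projection onto $\bar\Psi^\perp$. With a standard Gaussian vector $\bm\zeta\in\mathbb R^p$ and a small constant $\gamma_3$, define
\[
G(\x)=\Big(\frac{\gamma_3}{mp}\Big)^{1/2}\langle\bm\zeta,\Pi\Psi(\x)\rangle .
\]

(a) We have $\mathrm c_{\bm0}(G)=0$ because $\Pi\bar\Psi=0$. At every point $\E G(\x)^2\le C\gamma_3/m$, so $\E\|G\|_\omega^2=o(1)$. The total degree of $G$ is at most $D=s(N-1)$. By (I4), there is a grid of $(2D^2)^m$ points on which the maximum of $|G|$ is at least $\|G\|_\infty/2$. Consequently,
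\[
\P(\|G\|_\infty>1/2)\le2(2D^2)^m\exp(-cm/\gamma_3)\le\e^{-m}
\]
if $\gamma_3$ is small enough.

(b) Let $P$ be a deterministic orthogonal projection in $\mathbb R^p$ of rank at least $p-M\ge(1-\sqrt\kappa)p$. The function $Q(\x)=|P\Psi(\x)|^2$ has $\mu$-mean $\operatorname{rank}P$. Changing $x_l$ adds a vector $\bm v$ to $\Psi(\x)$ that is supported on the indices with $k_l\ne0$. There are at most $sp/m$ such indices, so $|\bm v|^2\le Cp/m$. The change of $Q$ is $2\langle P\Psi,\bm v\rangle+|P\bm v|^2$. In the notation of (I3), this gives
\[
\sum_{l=1}^m(Q_l-Q)^2\le C\frac pm\sum_{l=1}^m\sum_{\k:\,k_l\ne0}(P\Psi)_{\k}^2+Cm\frac{p^2}{m^2}\le C\frac{p^2}m .
\]
In the last step we used that each $\k$ is counted at most $s$ times and that $|P\Psi|^2\le Cp$. By (I3),
\begin{equation}\label{eq:dist}
\mu\big(Q<(1-\sqrt\kappa)p/2\big)\le\e^{-cm}.
\end{equation}

For each $i$, condition on the other nodes and let $P$ project onto the orthogonal complement of $\bar\Psi$ and the vectors $\Psi(X_{i'})$, $i'\ne i$. Then $Q(X_i)$ is the squared distance of $\Pi\Psi(X_i)$ from the span of the other vectors $\Pi\Psi(X_{i'})$. By \eqref{eq:dist}, all $M$ squared distances are at least $cp$, except with probability at most $M\e^{-cm}=o(1)$. Their reciprocals are the diagonal entries of the inverse Gram matrix of these vectors. Since $\Sigma_0$ is this Gram matrix multiplied by $\gamma_3/(mp)$, we obtain $\tr\Sigma_0^{-1}\le CMm\le CM^{1+1/s}$.
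\end{proof}

We treat two settings at once.
\begin{itemize}
\item[(A)] $\sqrt d\le M\le\kappa|\I|$, $G$ and $\mathcal E$ are as in Lemma~\ref{lem:mask}, and $\nu^2=\eta^2+M^{-1/s}$.
\item[(B)] $M\ge\sqrt d$, $G=0$, $\mathcal E$ is the sure event, and $\nu=\eta$.
\end{itemize}
The number $\tau=(\nu^2+\delta^2)^{1/2}$ equals $\tau_1$ in (A) and $\tau_0$ in (B). For a function $H$, let $P_H$ be the law of the data $(X_i,H(X_i)+G(X_i)+\eta\xi_i)_{i=1}^M$ conditioned on $\mathcal E$. The next lemma shows that $\nu$ plays the role of the noise level.

\begin{lemma}\label{lem:kl}
Let $\nu>0$, and let $H$ be a bounded function of the block variables with $\int H\d\mu=0$. Then $\KL(P_H\|P_0)\le CM\|H\|_\mu^2/\nu^2$.
\end{lemma}
\begin{proof}
Given the nodes, the values are Gaussian with mean $\bm h=(H(X_i))_i$ and covariance $\Sigma=\Sigma_0+\eta^2\mathrm{Id}$, where $\Sigma_0=0$ in (B). On $\mathcal E$ we have $\tr\Sigma^{-1}\le CM/\nu^2$. Neither $\mathcal E$ nor $\Sigma$ depends on the block variables of the nodes. Hence $\bm h$ is independent of both, and $\E\bm h\bm h^\top=\|H\|_\mu^2\,\mathrm{Id}$. Thus
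\[
\KL(P_H\|P_0)=\tfrac12\E[\bm h^\top\Sigma^{-1}\bm h\mid\mathcal E]=\tfrac12\|H\|_\mu^2\,\E[\tr\Sigma^{-1}\mid\mathcal E].\qedhere
\]
\end{proof}

\subsection{Optimality of the Error Bounds}

Let $\chi=\beta/\|\beta\|_\infty$. Under $\tilde\mu$ it has mean zero. Under $\tilde\omega$ it has mean $\bar\chi>0$ and standard deviation $\sigma_\chi>0$, the latter because $\chi$ is nonconstant of degree less than $N$. The block averages
\[
S_l(\x)=\frac1L\sum_{i\in A_l}\chi(x_i),\qquad l=1,\dots,s,
\]
are bounded by one. They concentrate at $0$ under $\mu$ and at $\bar\chi$ under $\omega$.

\begin{theorem}\label{thm:low}
Fix $\kappa\in(0,1)$. For $\sqrt d\le M\le\kappa|\I|$ we have $R\ge c\Phi(\tau_1)$ and $R_j\ge c\Phi_j(\tau_1)$. For all $M\ge\sqrt d$ and $\tau_0>0$ we have $R\ge c\Phi(\tau_0)$ and $R_j\ge c\Phi_j(\tau_0)$.
\end{theorem}
\begin{proof}
We work in setting (A) for the first statement and in (B) for the second.

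\emph{The bound on $R_j$.} Here $\tau=\nu>0$. Choose pairwise disjoint sets $\u_1,\dots,\u_L$, each consisting of one element from each of the blocks $A_1,\dots,A_j$. With a small constant $\gamma_4\le1/2$, put
\[
h_\ell(\x)=\prod_{i\in\u_\ell}\chi(x_i)\prod_{l>j}S_l(\x),\qquad a=\gamma_4\Phi_j(\nu)^{1/2}.
\]
Then $h_\ell\in\B$, $\int h_\ell\d\mu=0$ and $\|h_\ell\|_\mu^2\le L^{j-s}$. Lemma~\ref{lem:kl} gives
\[
\KL(P_{ah_\ell}\|P_0)\le C\gamma_4^2\log d\le\tfrac1{10}\log L.
\]
Let $f=ah_\ell+G$ with $\ell$ uniformly distributed. By (I5) and $\P(\mathcal E)=1-o(1)$, every rule satisfies
\begin{equation}\label{eq:fano}
\P(\text{the rule identifies }\ell)\le\tfrac1{10}+o(1).
\end{equation}
We have $f_{\u_\ell}=a\bar\chi^{s-j}\prod_{i\in\u_\ell}(\chi(x_i)-\bar\chi)$, and $f_{\u_{\ell'}}=0$ for $\ell'\ne\ell$. Given a method, consider the rule that maximizes $\|\hat f_{\u_{\ell'}}\|_\omega$ over $\ell'$. Whenever it fails, some term of order $j$ has error at least $a\bar\chi^{s-j}\sigma_\chi^j/2$. By \eqref{eq:fano} and Lemma~\ref{lem:mask}(a), with probability at least $1/2$ the rule fails and $f\in\B$. Hence $R_j\ge ca^2$.

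\emph{The bound on $R$.} The two choices $f=\pm\delta$, $z=-f$ produce the same data, so $R\ge\delta^2$. If $\Lambda>d$, then $M\delta^2\ge\tau^2$ and $\Phi(\tau)\le2^{s+1}\delta^2$, and we are done. Now let $\Lambda\le d$. It suffices to show $R\ge ca^2$ for
\[
a^2=\gamma_5^2\min\Big\{1,\Big(\delta^2+\frac{\tau^2}M\Big)\Big(\frac d\Lambda\Big)^s\Big\},\qquad a>0,
\]
with a small constant $\gamma_5\le1/2$. The function $h=S_1\cdots S_s\in\B$ satisfies $\int h\d\mu=0$, $\|h\|_\mu^2\le L^{-s}$ and $\mathrm c_{\bm0}(h)=\bar\chi^s$. Let $F=ah$ where $|ah|>\delta/2$, and $F=0$ elsewhere.

If $M\delta^2\ge\tau^2$, then $a^2\le2\gamma_5^2\delta^2(d/\Lambda)^s$. We apply Hoeffding's inequality to each $S_l$ and use $\Lambda\ge1$. For small $\gamma_5$ this gives
\begin{equation}\label{eq:tail}
\mu(F\ne0)\le2s\exp\Big(-\frac L2\Big(\frac\delta{2a}\Big)^{2/s}\Big)\le\frac14\e^{-2\Lambda}
\qquad\text{if }M\delta^2\ge\tau^2 .
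\end{equation}

\emph{Case $\nu<\delta$.} Then $\tau^2\le2\delta^2$, so \eqref{eq:tail} applies and $\e^\Lambda\ge M/2$. With probability at least $1/2$, the function $F$ vanishes at all nodes. On this event the admissible choices $f=\pm ah$, $z=\pm(F-ah)$ produce the same data. Therefore $R\ge a^2\|h\|_\omega^2/2\ge a^2\bar\chi^{2s}/2$.

\emph{Case $\nu\ge\delta$.} Then $0<\tau^2\le2\nu^2$. Put $H=F-\int F\d\mu$. Since $|F-ah|\le\delta/2$ and $\int h\d\mu=0$, we have $|H-ah|\le\delta$. We claim that
\[
\|H\|_\mu^2\le\|F\|_\mu^2\le C\gamma_5^2\tau^2/M .
\]
If $M\delta^2<\tau^2$, this follows from $\|F\|_\mu^2\le a^2L^{-s}$. Otherwise, Lemma~\ref{lem:mom} and \eqref{eq:tail} give
\[
\|F\|_\mu^2\le a^2\|h\|_{4,\mu}^2\,\mu(F\ne0)^{1/2}\le C\gamma_5^2\delta^2\e^{-\Lambda}\le C\gamma_5^2\tau^2/M .
\]
Lemma~\ref{lem:kl} now yields $\KL(P_{\pm H}\|P_0)\le C\gamma_5^2$. For small $\gamma_5$, Pinsker's inequality bounds the total variation distance between $P_H$ and $P_{-H}$ by $1/2$.

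Take $f=\pm ah+G$ and $z=\pm(H-ah)$ with a common uniform sign. With probability at least $1/4-o(1)$, the sign of $\mathrm c_{\bm0}(\hat f)$ differs from this sign and $f\in\B$. Since $\mathrm c_{\bm0}(f)=\pm a\bar\chi^s$, we then have $\|\hat f-f\|_\omega\ge a\bar\chi^s$. Hence $R\ge ca^2$.
\end{proof}

\begin{remark}
The restriction $\kappa<1$ is needed. Exact values at $|\I|$ uniform nodes determine $f\in V$ almost surely. For $\eta=\delta=0$, the error $R$ therefore has order $1/d$ at $M=\lfloor\kappa|\I|\rfloor$ and vanishes at $M=|\I|$.
\end{remark}

\section{Sample Sizes and Active Set Detection}\label{sec:size}

In this section we take $\kappa=1/2$. Since a method may ignore data, $R$ is nonincreasing in $M$.

\begin{corollary}\label{cor:size}
There is a constant $\varepsilon_0>0$ such that the following holds for fixed $\varepsilon\in(0,\varepsilon_0)$. If $\delta=0$, the smallest $M$ with $R\le\varepsilon$ has the order
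\[
d^{s^2/(s+1)}+\eta^2d^s .
\]
If $\delta>0$, then $R\le\varepsilon$ requires $M>\exp(d\delta^{2/s})-\e$.
\end{corollary}
\begin{proof}
Let $\delta=0$. Theorem~\ref{thm:up} gives $R\le C(\eta^2+M^{-1/s})d^s/M$, which proves sufficiency. For necessity, let $M$ be the integer part of the larger of the two summands. If this is the first one, then $\sqrt d\le M\le|\I|/2$ and $\Phi(\tau_1)=1$. Otherwise $M\ge\sqrt d$ and $\Phi(\tau_0)=1$. In both cases Theorem~\ref{thm:low} gives $R\ge c=:\varepsilon_0$.

Let $\delta>0$ and $R\le\varepsilon$. As $R$ is nondecreasing in $\delta$, the first part shows that $M\ge\sqrt d$. Theorem~\ref{thm:low} then forces $\Phi(\tau_0)<1$, so $d\delta^{2/s}<\Lambda\le\log(\e+M)$.
\end{proof}

We turn to the ranking of ANOVA terms. Put
\[
M_*=(d^{s-1}\log d)^{s/(s+1)}+\eta^2d^{s-1}\log d .
\]

\begin{theorem}\label{thm:gsi}
Let $\delta=0$ and fix $\varepsilon\in(0,1/2)$.
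\begin{itemize}
\item[(a)] Fix $v_0>0$. If $M\ge CM_*$, there are estimates $\hat\varrho_{\u}$ such that, for every $f\in\B$ with $\sigma^2(f)\ge v_0$,
\[
\P\Big(\sum_{\u\ne\emptyset}|\hat\varrho_{\u}-\varrho(\u,f)|\le\varepsilon\Big)\ge\frac9{10}.
\]
\item[(b)] There is a constant $v_0>0$, independent of $\varepsilon$, with the following property. Let $M\le M_*/2$ and consider any rule that selects a variable from the data. Then there are $f\in\B$ and $i\in\D$ with $\sigma^2(f)\ge v_0$ and $\varrho(\{i\},f)\ge1-\varepsilon$ such that the rule selects $i$ with probability at most $1/5$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Fix a small $v>0$. If $M\ge CM_*$ with $C$ depending on $v$, then \eqref{eq:max} shows that $\max_{\k\ne\bm0}|\mathrm c_{\k}(\hat f-f)|^2\le v$ with probability at least $9/10$. Put
\[
\tilde f=\sum_{\k\ne\bm0}\mathrm H_v(\mathrm c_{\k}(\hat f))\varphi_{\k}.
\]
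On this event, \eqref{eq:thr} and \eqref{eq:sparse} for $\omega$ give $\|\tilde f-(f-f_\emptyset)\|_\omega^2\le Cv^{1/(s+1)}$. In particular, $\tilde f\ne0$ for small $v$. Let $\bm\alpha=(\|f_{\u}\|_\omega)_{\u\ne\emptyset}$ and define $\tilde{\bm\alpha}$ likewise. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gsi}
\sum_{\u\ne\emptyset}|\varrho(\u,\tilde f)-\varrho(\u,f)|
\le2\Big|\frac{\tilde{\bm\alpha}}{|\tilde{\bm\alpha}|}-\frac{\bm\alpha}{|\bm\alpha|}\Big|
\le\frac{4\|\tilde f-(f-f_\emptyset)\|_\omega}{\sigma(f)} .
\end{equation}
This is at most $\varepsilon$ for small $v$, so we may take $\hat\varrho_{\u}=\varrho(\u,\tilde f)$.

(b) We may increase $M$ to the integer part of the larger summand of $M_*$. We use setting (A) if this is the first summand and (B) otherwise. In both cases $\Phi_1(\nu)=1$. The construction for $j=1$ in the proof of Theorem~\ref{thm:low} becomes
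\[
f=\gamma_4\,\chi(x_i)S_2\cdots S_s+G,\qquad i\text{ uniform in }A_1 .
\]
Since $|S_l|\le1$ and $\|S_l-\bar\chi\|_\omega\le L^{-1/2}$, we have
\[
\|f-\gamma_4\bar\chi^{s-1}\chi(x_i)\|_\omega\le sL^{-1/2}+\|G\|_\omega .
\]
Put $v_0=\gamma_4^2\bar\chi^{2s-2}\sigma_\chi^2/2$. By Lemma~\ref{lem:mask}(a), with probability $1-o(1)$ we have $f\in\B$, $\sigma^2(f)\ge v_0$ and $\varrho(\{i\},f)\ge1-\varepsilon$. Conditionally on this event, \eqref{eq:fano} bounds the probability of selecting $i$ by $1/10+o(1)$. Some realization of $f$ therefore has all the stated properties.
\end{proof}

Part (a) orders any two terms correctly whose sensitivity indices differ by more than $\varepsilon$. Part (b) shows that, with at most $M_*/2$ uniform nodes, no method can guarantee the ranking assumption of \cite[Section 4.2]{PS} on $\B$, not even for the leading term.

\section{Summary}

We determined the order of the number of nodes needed to learn a bounded polynomial of fixed ANOVA order $s\ge2$ and fixed degree when the nodes follow one product measure and the ANOVA decomposition refers to another, subject to \eqref{eq:mis}. For exact data and a small fixed error, the order is $d^{s^2/(s+1)}$. For the sensitivity indices of functions with variance bounded below, it is $(d^{s-1}\log d)^{s/(s+1)}$. The exponents arise because the part of the function that $M$ nodes cannot resolve acts as noise of variance $M^{-1/s}$. The change of measure amplifies this variance by $d^{s-j}$ in the terms of order $j$.

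We did not track the dependence of the constants on $s$ and $N$. In the window $\kappa|\I|<M<C|\I|$, our upper and lower error bounds match if $\eta^2+\delta^2\ge1/d$, and they may differ otherwise. The sharp upper bounds use a search over sets of variables. The fast variant in Remark~\ref{rem:cost}, stated for $\delta=0$ and the level $\tau_1$, loses at most a factor $(\log M)^{1/s}$ in the squared error.

\begin{thebibliography}{99}
\bibitem{PS} D.~Potts, M.~Schmischke, Learning multivariate functions with low-dimensional structures using polynomial bases, arXiv:1912.03195.
\bibitem{CDL} A.~Cohen, M.~A.~Davenport, D.~Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013) 819--834.
\bibitem{EI} A.~Eskenazis, P.~Ivanisvili, Learning low-degree functions from a logarithmic number of random queries, in: Proc. 54th ACM Symposium on Theory of Computing, 2022.
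\bibitem{EIS} A.~Eskenazis, P.~Ivanisvili, L.~Streck, Low-degree learning and the metric entropy of polynomials, Discrete Analysis 2023:17.
\bibitem{Pa} I.~I.~Panin, Risk of estimators for Sobol' sensitivity indices based on metamodels, arXiv:1912.11070.
\bibitem{KZZ} A.~Kalavasis, I.~Zadik, M.~Zampetakis, Transfer learning beyond bounded density ratios, arXiv:2403.11963.
\bibitem{ACK} P.~Amortila, T.~Cao, A.~Krishnamurthy, Mitigating covariate shift in misspecified regression with applications to reinforcement learning, arXiv:2401.12216.
\bibitem{PWX} R.~Pathak, M.~J.~Wainwright, L.~Xiao, Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints, Ann. Statist. 52 (2024).
\bibitem{CG} T.~T.~Cai, Z.~Guo, Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity, Ann. Statist. 45 (2017) 615--646.
\bibitem{DFKO} I.~Dinur, E.~Friedgut, G.~Kindler, R.~O'Donnell, On the Fourier tails of bounded functions over the discrete cube, Israel J. Math. 160 (2007) 389--412.
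\bibitem{BB} A.~Ba\v{c}kurs, M.~Bavarian, On the sum of $L_1$ influences, in: Proc. 29th IEEE Conference on Computational Complexity, 2014.
\bibitem{FHKL} Y.~Filmus, H.~Hatami, N.~Keller, N.~Lifshitz, On the sum of the $L_1$ influences of bounded functions, arXiv:1404.3396.
\bibitem{No} E.~Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, Lecture Notes in Math. 1349, Springer, 1988.
\bibitem{Ka} J.-P.~Kahane, Some Random Series of Functions, 2nd ed., Cambridge University Press, 1985.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, A.~Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49 (2021) 1029--1054.
\bibitem{Ve} R.~Vershynin, Concentration inequalities for random tensors, Bernoulli 26 (2020) 3139--3162.
\bibitem{Bu} D.~L.~Burkholder, Sharp inequalities for martingales and stochastic integrals, Ast\'erisque 157--158 (1988) 75--94.
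\bibitem{Pi} I.~Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679--1706.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{Sa} Y.~Sarantopoulos, Bounds on the derivatives of polynomials on Banach spaces, Math. Proc. Cambridge Philos. Soc. 110 (1991) 307--312.
\bibitem{Ts} A.~B.~Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\bibitem{KM} V.~Koltchinskii, S.~Mendelson, Bounding the smallest singular value of a random matrix without concentration, Int. Math. Res. Not. (2015) 12991--13008.
\end{thebibliography}

\end{document}
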